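# How Many Inertial Steps Does Federated Learning Need? A Sharp Law for Constant Weights and Strongly Convex Clients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-step inertial momentum, as used in FedMIM, steers the local iterations of federated learning with the last $J$ global increments. In centralized strongly convex optimization one increment already gives the optimal order, so it is unclear what the others contribute. We determine their worst-case value for every $J$. The clients are $L$-smooth, strongly convex with large condition number $\kappa$, and arbitrarily heterogeneous. They take a fixed number $K\ge3$ of exact gradient steps of size $1/L$. We optimize over all constant weights of FedMIM and of an added server momentum step, and measure convergence to the FedAvg fixed point. Up to factors depending only on $K$, the optimal number of rounds per digit is $\kappa e^{-Jw}$, where $w$ solves an explicit equation. Thus no bounded $J$ improves the order $\kappa$, while the speedup initially grows geometrically in $J$. It saturates at $\kappa^{p}$ rounds per digit, where $1-p\sim2/(\pi\sqrt K)$ for large $K$. Reaching this order takes $(p/\pi^2+o(1))\log\kappa\log\log\kappa$ inertial steps. In high dimension, no deterministic adaptive choice of the two broadcast vectors, based on the averaged replies, achieves a better order.

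## I. Introduction

Federated learning (FL) trains a shared model on data that stay with the clients. To save communication, each client takes $K$ local steps before the server averages the results [2]. Heterogeneous data pull these local paths apart, and momentum built from past global models is a common remedy. Liu *et al.* [1] proposed FedMIM, in which several past increments shift both the local iterate and the point where the gradient is evaluated. Two increments beat one in their experiments. Their convergence bounds, however, do not improve with the number $J$ of increments.

Centralized theory gives no reason to expect an improvement, because one momentum term already attains the optimal order [16]. We show that local steps change this. A drifting client meets different Hessians along its path, and the resulting product of matrices need not be symmetric. A communication round can therefore rotate the error as well as shrink it. Strong one-step momentum is unstable under this rotation, whereas several weaker terms at separate time scales remain stable.

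We study the following family.

> **Algorithm 1: $J$-step inertial method**
>
> **Input:** $x_0$ and real constants $\eta_g$ and $(\alpha_j,\beta_j,\gamma_j)_{j=1}^J$. Write $\Delta_t=x_t-x_{t-1}$, with $\Delta_t=0$ for $t\le0$.
>
> **For** $t=0,1,\dots$:
> 1. Broadcast $m_t=\sum_j\alpha_j\Delta_{t-j+1}$ and $y_t=x_t+\sum_j\beta_j\Delta_{t-j+1}$.
> 2. Each active client sets $z_{i,0}=y_t$ and runs $z_{i,k+1}=z_{i,k}-\frac1L\nabla f_i(z_{i,k})+m_t$ for $0\le k<K$.
> 3. Let $\bar z_t$ be the average of the returned $z_{i,K}$. Set $x_{t+1}=x_t+\eta_g(\bar z_t-y_t)+\sum_j\gamma_j\Delta_{t-j+1}$.

FedMIM with local gradient coefficient $1/L$ is the case $\eta_g=1$, $\gamma=0$, after rescaling its weights by $1/K$. We call a method *server-only* if $\alpha=0$.

**Contribution.** For smooth, strongly convex clients, fixed $K\ge3$ and large $\kappa$, we obtain three results on convergence to the FedAvg fixed point.

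- We find the optimal worst-case rate of Algorithm 1 for every $J$, up to factors depending only on $K$. The upper bound is global and uses the server weights $\eta_g,\gamma_j$. The lower bound covers all real constant weights, and hence FedMIM itself.
- We find the limiting exponent $p$ and the memory needed to reach it, including the leading constant. In high dimension, the exponent is optimal even if $(y_t,m_t)$ is an arbitrary deterministic function of the past averages.
- We show that the placement of inertia matters. Server-only methods obey the same law with a smaller angle, and are polynomially slower at saturation.

These results describe what inertia can do for a given local solver. A designer who is free to take $K=1$ can use Nesterov's method and obtain order $\sqrt\kappa$.

## II. Related Work

**Global and local momentum.** FedAvgM [3] and SlowMo [4] apply momentum at the server. FedCM [5] and FedADC [6] insert it into the local steps. Cheng *et al.* [8] remove heterogeneity assumptions using one momentum term and small local steps. Zaccone *et al.* [9] show limits of classical momentum under cyclic participation, and Khaled *et al.* [10] prove outer acceleration for homogeneous data. Li *et al.* [7] observe gains from several inertial steps in federated ADMM, but analyze a single step. To our knowledge, no published result gives matching bounds in $J$.

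**The round map.** FedAvg contracts to its fixed point in $O(1+\kappa/K)$ rounds per digit [11]. For quadratic clients a round is a gradient step on a surrogate loss, so ordinary momentum accelerates it [12]. Charles and Rush [13] extend the surrogate view to conservative round maps and show that conservatism can fail for convex losses. We do not assume it. Wang *et al.* [14] report that the average drift at the optimum, which controls the bias of the fixed point, is small on several real tasks. Sectors for products of projections are known from operator theory [15].

**Multi-step methods and filters.** Conformal maps are a classical tool for nonsymmetric linear iterations [17], [18]. Yarotsky [19] uses corner maps and finite-memory approximations of them for stochastic quadratic problems. Our weights use the geometrically spaced filters of Oustaloup *et al.* [21]. The nonlinear analysis uses Zames–Falb multipliers [23], [24], in the manner of the triple momentum method [25]. The lower bounds use convex interpolation [26] and a resisting oracle [27]. Their main ingredient, Lemma 3, is an extremal inequality of Zolotarev type. It combines Bode's gain–phase formula [20], an integral estimate of Newman [22] and an explicit dual certificate.

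## III. Multi-Step Inertial Methods

### A. Problem Setup

The objective is $f=\frac1N\sum_{i=1}^Nf_i$ on $\mathbb R^d$, with minimizer $x_*$. Each $f_i$ is $L$-smooth and $\mu$-strongly convex. Put
$$
\kappa=L/\mu,\quad q=1-1/\kappa,\quad Q=q^K,\quad \epsilon=Q^{-1}-1,\quad \sigma_k=\sum_{l=1}^kq^{-l}.
$$

Let $T_i(y,m)$ be the end point of client $i$ after the broadcast $(y,m)$, and let $T=\frac1N\sum_iT_i$. The FedAvg map $T(\cdot,0)$ is a $Q$-contraction. Its fixed point $x_\infty$ is the only possible limit of Algorithm 1 under full participation with $\eta_g\ne0$. In general $x_\infty\ne x_*$, and $\|x_\infty-x_*\|\le\|T(x_*,0)-x_*\|/(1-Q)$.

A choice of weights has **time constant** $\tau$ if there is a finite $B$ such that, under full participation,
$$
\|y_t-x_\infty\|^2+\|m_t\|^2\le Be^{-t/\tau}\|x_0-x_\infty\|^2 \tag{1}
$$
for all $t,N,d,x_0$ and all such clients. A bound of this form on $\|x_t-x_\infty\|^2$ implies (1). Let $\tau_J$ be the infimum of the time constants of $J$-step methods.

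**Notations.** We fix $K\ge3$. Positive constants $c,C$, and the constants in $O(\cdot)$ and $\asymp$, depend only on $K$. We assume that $\kappa$ exceeds such a constant. The imaginary unit is $\mathrm i$.

### B. Choice of the Weights

Let $A_K$ be the symmetric tridiagonal matrix of order $K-1$ with zero diagonal and off-diagonal entries $\frac12\sqrt{k/(k+1)}$, $1\le k\le K-2$. Define $\phi\in(0,\pi/2)$ and three related constants by
$$
\cos\phi=\lambda_{\max}(A_K),\quad \theta=\frac\pi2-\phi,\quad p=\frac{\pi}{\pi+2\phi},\quad e^{w_\infty}=\frac{1+\sin\phi}{1-\sin\phi}. \tag{2}
$$
For server-only methods, take $\phi=\pi/(K+1)$ instead.

For $\ell>0$, let $w=w(\ell)$ solve
$$
\sum_{j\in\mathbb Z}\arctan\frac{\sinh(w/2)}{\cosh(j\ell)}=\phi. \tag{3}
$$
Given $J$ and $\kappa$, define $\ell$ and $\tau_*$ by
$$
J\bigl(\ell+w(\ell)\bigr)=\log\kappa,\qquad \tau_*=e^{J\ell}=\kappa e^{-Jw}. \tag{4}
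$$
Lemma 2 shows that both equations have unique solutions and that $\tau_*>\sqrt\kappa$.

Informally, a filter can amplify slow modes only by delaying them, and the rotation in a round leaves room for an extra phase lag of $\phi$. Each inertial step supplies one filter section of gain $e^w$. Successive sections act at time scales that differ by a factor $e^\ell$. Equation (3) says that their lags add up to $\phi$.

To construct the weights, take $\tau\ge\tau_*$ and two small constants $\nu,\delta$ from Lemma 4. Set
$$
s_0=1/\tau,\quad \varrho=1-s_0,\quad a_j=s_0e^{(j-1)\ell},\quad \chi_j=1-e^{-\delta jw},\quad
\Pi_v(s)=\prod_{j=1}^{J-1}\frac{s+a_je^{v\chi_j}}{s+a_j}.
$$
For $0\le k\le K$, define
$$
U_k(s)=\Bigl(1-\frac{\sigma_k}{\sigma_K}\Bigr)\frac{\Pi_{(1+\nu)w}(s)}{\Pi_{(1+\nu)w}(s_0)}+\frac{\sigma_k}{\sigma_K}\frac{\Pi_w(s)}{\Pi_w(s_0)},
$$
$$
H_k(s)=\Gamma(s^{-1}-s)U_k(s),\qquad \Gamma=\frac{s_0}{\epsilon(1-s_0^2)}.
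$$
Substitute $s=1-\varrho\zeta$, where $\zeta$ represents a delay of one round. Then $H_k=\mathcal N_k(\zeta)/\mathcal D(\zeta)$ for polynomials of degree at most $J+1$ with
$$
\mathcal D(0)=1,\qquad \mathcal N_k(0)=0,\qquad \epsilon\mathcal N_k(1)=\mathcal D(1)\neq0.
$$
These relations allow us to define the weights by $\eta_g=\mathcal N_0(1)/Q$ and
$$
\begin{aligned}
1+(1-\zeta)\sum_j\beta_j\zeta^{j-1}&=\frac{\mathcal N_0}{\zeta\mathcal N_0(1)},\\
(1-\zeta)\sum_j\alpha_j\zeta^{j-1}&=\frac{\mathcal N_K-\mathcal N_0}{\sigma_K\zeta\mathcal N_0(1)},\\
(1-\zeta)\Bigl(1-\sum_j\gamma_j\zeta^j\Bigr)&=\mathcal D-\epsilon\mathcal N_0+\mathcal N_K-\mathcal N_0 .
\end{aligned}\tag{5}
$$
The choice $\nu=0$ gives a server-only method.

## IV. Convergence Analysis

**Assumption 1.** Every $f_i$ is $L$-smooth and $\mu$-strongly convex, and local gradients are exact.

**Assumption 2** (used only for partial participation). In each round, $S$ clients are drawn uniformly and independently of the past, and $\frac1N\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le G^2$ for all $x$.

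All results take $K\ge3$ fixed and $\kappa$ sufficiently large. The proofs are in the Appendix.

**Theorem 1 (upper bound).** *Let Assumption 1 hold, $J\ge1$ and $\tau\ge C\tau_*$. Under full participation, the weights (5) give*
$$
\sum_{j=0}^t\varrho^{t-j}\bigl(\|y_j-x_\infty\|^2+\|m_j\|^2\bigr)\le C\tau^5e^{-t/\tau}\|x_0-x_\infty\|^2 .
$$
*Under Assumption 2, the bound holds in expectation with the additional term $CG^2/(\mu^2S)$.*

**Remark 1.** Let $\bar y_t$ be the average of $y_0,\dots,y_t$ with weights proportional to $\varrho^{t-j}$. For $t\ge\tau$, Jensen's inequality gives
$$
\mathbb E\|\bar y_t-x_\infty\|^2\le C\tau^4e^{-t/\tau}\|x_0-x_\infty\|^2+\frac{CG^2}{\mu^2S\tau}.
$$
The sampling term therefore keeps its linear speedup in $S$.

**Theorem 2 (lower bound).** *Under Assumption 1, every time constant of a $J$-step method with real constant weights is at least $c\tau_*$. This holds already over two-client problems with $x_\infty=x_*$. Consequently,*
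$$
\boxed{\ \tau_J\asymp\kappa e^{-Jw}\ }\qquad\text{uniformly in }J\ge1 .
$$

**Corollary 1.** *In the setting of Theorem 2, as $\kappa\to\infty$:*

1. *If $J\le\log\kappa/\log\log\kappa$, then $\displaystyle\tau_J\asymp\kappa\Bigl(\frac{1-\sin\phi}{1+\sin\phi}\Bigr)^J$.*
2. *If $J/\log\kappa\to b\in(0,\infty)$, then $\tau_J=\kappa^{b\ell_b+o(1)}$, where $\ell_b+w(\ell_b)=1/b$. This exponent lies strictly between $p$ and $1$.*
3. *The ratio $\tau_J/\kappa^p$ stays bounded if and only if, for some fixed $b$,*
$$
J\ge\frac{p}{\pi^2}\log\kappa\,(\log\log\kappa-b).
$$

Theorems 1 and 2 and Corollary 1 also hold within the server-only class, with $\phi=\pi/(K+1)$ and $\nu=0$. The proofs cover both cases.

**Theorem 3 (adaptive servers).** *For every $t$ there is a dimension $d$ with the following property. Take any deterministic rule on $\mathbb R^d$ that chooses each broadcast $(y,m)$ from the earlier averages $T(y,m)$ and outputs $x^{\rm out}$ after $t$ rounds. There are two clients satisfying Assumption 1, with $x_\infty=x_*\neq x_0$, for which*
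$$
\|x^{\rm out}-x_*\|\ge e^{-Ct/\kappa^p}\|x_0-x_*\|.
$$

**Remark 2.** The hard instances have bounded gradient dissimilarity, but the bound is large compared with $L\|x_0-x_*\|$. By rescaling, any prescribed $G>0$ suffices when $x_0$ is close enough to $x_*$. The lower bounds thus concern the phase of training in which client drift exceeds the remaining error.

## V. Numerical Illustration

The table evaluates (2). We report no training experiments.

| $K$ | Gain per step $e^{w_\infty}$ | Exponent $p$ | Server-only gain | Server-only exponent |
|---|---|---|---|---|
| 3 | 29.97 | 0.565 | 5.83 | 0.667 |
| 4 | 11.63 | 0.611 | 3.85 | 0.714 |
| 5 | 7.30 | 0.646 | 3.00 | 0.750 |

The advantage of local inertia holds for every $K\ge3$, since comparing entries gives $\lambda_{\max}(A_K)\le\cos(\pi/K)$. Using the last $n$ coordinates for a lower bound and row sums for an upper bound gives
$$
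\sqrt{1-\frac1{K-n+1}}\,\cos\frac{\pi}{n+1}\le\lambda_{\max}(A_K)\le\sqrt{1-\frac1{K-1}} .
$$
Taking $n=\lceil K^{3/4}\rceil$ shows that $\phi\sim K^{-1/2}$. Hence $1-p\sim2/(\pi\sqrt K)$, compared with $2/(K+3)$ for server-only methods.

## VI. Conclusion

For strongly convex heterogeneous clients and a fixed number $K\ge3$ of local steps of size $1/L$, equations (3) and (4) give the optimal rate of constant-weight inertia at every memory size. Bounded memory changes only the constant, logarithmic memory changes the exponent, and a further $\log\log\kappa$ factor reaches the limit. We have not determined whether the upper bound can be attained with $\eta_g=1$ and $\gamma=0$, or how much memory time-varying weights need.

## Appendix

### A. Preliminary Lemmas

For sequences that vanish at negative times, put $\langle u,v\rangle_t=\sum_{j=0}^t\varrho^{t-j}\langle u_j,v_j\rangle$. Let $Z$ be the delay operator and $D=I-\varrho Z$. A real rational function $\Phi(s)$ with no poles in $\operatorname{Re}s>0$ acts as the causal filter $\Phi(D)$.

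We apply Parseval's identity to sequences truncated at time $t$, on the circle $|\zeta|=\varrho^{-1/2}$. There $s=1-\varrho\zeta$ satisfies
$$
\operatorname{Re}s\ge s_0/2,\qquad |s|\le2,\qquad |1-s^2|\le3. \tag{6}
$$
Pointwise quadratic inequalities on this circle pass to $\langle\cdot,\cdot\rangle_t$, and the norm of $\Phi(D)$ is at most the maximum of $|\Phi|$ on it.

The first lemma is a weighted form of the Zames–Falb inequality [23], [24].

**Lemma 1.** *Let $\Psi$ be convex and $1$-smooth with $\nabla\Psi(0)=0$, and let $g_j=\nabla\Psi(d_j)$. Suppose that $M(s)=M(\infty)-\sum_l r_l/(s+b_l)$, with $r_l\ge0$, $b_l>0$ and $M(0)\ge0$. Then $\langle g,M(D)(d-g)\rangle_t\ge0$.*

*Proof.* Put $u=d-g$ and $V_j=\Psi(d_j)-\Psi(0)-\frac12\|g_j\|^2\ge0$. The standard inequality
$$
\Psi(d_l)\ge\Psi(d_j)+\langle g_j,d_l-d_j\rangle+\tfrac12\|g_l-g_j\|^2
$$
reads $\langle g_j,u_j-u_l\rangle\ge V_j-V_l$. Taking $l<0$ gives $\langle g_j,u_j\rangle\ge V_j$. Hence, for $n\geq1$,
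$$
\langle g,(I-\varrho^nZ^n)u\rangle_t\ge\sum_{j=0}^t\varrho^{t-j}(V_j-\varrho^nV_{j-n})\ge0 .
$$
Expanding the partial fractions gives $M(D)=M(0)I+\sum_{n\ge1}\pi_n(I-\varrho^nZ^n)$ with summable $\pi_n\ge0$. ∎

For the next two lemmas, define
$$
\mathsf k(x,v)=\log\Bigl|\frac{\sin(x+v)}{\sin(x-v)}\Bigr|,
$$
which is nonnegative for $x,v\in[0,\pi/2]$, and
$$
\vartheta_*(u)=\sum_{j\in\mathbb Z}\arctan\frac{\sinh(w/2)}{\cosh(u-j\ell)}
=\sum_{j\in\mathbb Z}\int_{-w/2}^{w/2}\frac{dv}{2\cosh(u-j\ell+v)} .
$$

**Lemma 2.** *Equation (3) has a unique solution $w(\ell)$. It is continuous and increasing, and $0<w(\ell)<\min\{w_\infty,2\phi\ell/\pi\}$. The range of $\vartheta_*$ is an interval $[\phi_0,\phi]$ with $0<\phi_0<\phi$, and*
$$
\vartheta_*(u)=\frac{\pi w}{2\ell}+\sum_{n\ge1}\frac{\sin(\pi nw/\ell)}{n\cosh(\pi^2n/\ell)}\cos\frac{2\pi nu}{\ell}, \tag{7}
$$
$$
\int_0^\ell\mathsf k(\vartheta_*(u),v)\,du=\pi^2\qquad(\phi_0<v<\phi). \tag{8}
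$$

*Proof.* The left side of (3) increases in $w$ and decreases in $\ell$. It equals $0$ at $w=0$ and $\pi/2$ at $w=\ell$. Its central term equals $\phi$ at $w=w_\infty$. This gives existence, uniqueness, continuity, monotonicity and $w<\min\{\ell,w_\infty\}$. Formula (7) follows by Poisson summation, since $1/\cosh$ has Fourier transform $\pi/\cosh(\pi\xi/2)$.

The function
$$
Y(u)=e^{2\mathrm i\vartheta_*(u)}=\prod_j\frac{\cosh(u-j\ell)+\mathrm i\sinh(w/2)}{\cosh(u-j\ell)-\mathrm i\sinh(w/2)}
$$
is even and meromorphic, with periods $\ell$ and $2\pi\mathrm i$, and $Y(u+\pi\mathrm i)=1/Y(u)$. It has at most two poles per period cell and is nonconstant by (7). So it takes every value exactly twice per cell. By evenness, $\vartheta_*$ is strictly monotone on $[0,\ell/2]$. Its first cosine coefficient is positive, so it decreases from $\vartheta_*(0)=\phi$. Its mean $\pi w/(2\ell)$ is therefore less than $\phi$.

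For $\phi_0<v<\phi$, put $E=e^{2\mathrm iv}(Y-e^{-2\mathrm iv})/(Y-e^{2\mathrm iv})$. On the real line, $\log|E|=\mathsf k(\vartheta_*,v)$. Modulo periods, the two poles of $E$ are real, and its zeros have imaginary part $\pi$. By Jensen's formula, the even function $I(y)=\int_0^\ell\log|E(u+\mathrm iy)|\,du$ is affine on $[0,\pi]$, and its slope drops by $4\pi$ at $0$. Thus $I(\pi)=I(0)-2\pi^2$. Since $E(u+\pi\mathrm i)=1/E(u)$, we also have $I(\pi)=-I(0)$. This proves (8). ∎

### B. Key Lemmas

**Lemma 3 (gain of a rational function with bounded phase).** *Let $R$ be a real rational function of degree at most $n$. Suppose that it is finite and nonzero, with $|\arg R|\le\pi/2+\phi$, on $\operatorname{Re}s>0$. If $e^{-n\ell}\le s_1\le1$, then*
$$
R(s_1)\le s_1^{-1}e^{nw(\ell)}R(1).
$$

*Proof.* **Step 1: gain from phase.** Put $\vartheta(\omega)=-\arg R(\mathrm i\omega)-\pi/2\le\phi$ for almost every $\omega>0$. The Poisson formula for $\arg R$ and the Cauchy–Riemann equations give, for $x>0$,
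$$
-\frac{R'(x)}{R(x)}=\frac4\pi\int_0^\infty\frac{x\omega\,(\vartheta(\omega)+\pi/2)}{(x^2+\omega^2)^2}\,d\omega .
$$
Integrating over $[s_1,1]$ yields
$$
\log\frac{R(s_1)}{R(1)}=\log\frac1{s_1}+\frac2\pi\int\vartheta\,d\mathsf m,\qquad
d\mathsf m=\Bigl(\frac{\omega^2}{\omega^2+s_1^2}-\frac{\omega^2}{\omega^2+1}\Bigr)\frac{d\omega}\omega . \tag{9}
$$
The measure $\mathsf m$ is nonnegative, is bounded by $d\omega/\omega$, and has mass $\log(1/s_1)\le n\ell$.

**Step 2: the degree constraint.** Write $R=R_1/R_2$ with real polynomials of degree at most $n$. For $0<v<\phi$, the real polynomial $p_v(\omega)=\operatorname{Re}\bigl(e^{\mathrm iv}R_1(\mathrm i\omega)R_2(-\mathrm i\omega)\bigr)$ has degree at most $2n$. Where $\vartheta>0$, we have $p_v(-\omega)\neq0$ almost everywhere and
$$
\mathsf k(\vartheta(\omega),v)=\log|p_v(-\omega)/p_v(\omega)|.
$$
Each root $z$ satisfies $\bigl|\frac{\omega+z}{\omega-z}\bigr|\le\bigl|\frac{\omega+|z|}{\omega-|z|}\bigr|$, and $\int_0^\infty\log\bigl|\frac{1+x}{1-x}\bigr|\frac{dx}x=\frac{\pi^2}2$. Therefore
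$$
\int_{\{\vartheta>0\}}\mathsf k(\vartheta,v)\,d\mathsf m\le\pi^2n. \tag{10}
$$

**Step 3: a certificate.** Define
$$
\rho(v)=\frac1\pi\sqrt{\frac{\sin^2v-\sin^2\phi_0}{\sin^2\phi-\sin^2v}},\qquad
P(x)=\int_{\phi_0}^\phi\mathsf k(x,v)\rho(v)\,dv .
$$
Since $\rho\in L^{3/2}$, the function $P$ is absolutely continuous and may be differentiated as a principal value. We have $\partial_x\mathsf k=\sin2v/(\sin^2v-\sin^2x)$. With $A=\sin^2\phi_0$, $B=\sin^2\phi$ and $y=\sin^2x$, this gives
$$
P'(x)=\frac1\pi\,\mathrm{p.v.}\!\int_A^B\sqrt{\frac{b-A}{B-b}}\,\frac{db}{b-y}
=\begin{cases}1-\sqrt{\dfrac{A-y}{B-y}},&0<x<\phi_0,\\[2mm]1,&\phi_0<x<\phi.\end{cases}
$$
As $P(0)=0$, there is a number $t_0\ge0$ such that $x\le t_0+P(x)$ on $[0,\phi]$, with equality on $[\phi_0,\phi]$.

Substitute $x=\vartheta_*(u)$ and integrate over one period. By (7) and (8),
$$
\frac{\pi w}2=t_0\ell+\pi^2\!\int\rho .
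$$
Now substitute $x=\vartheta(\omega)$ on the set $\{\vartheta>0\}$. By (10),
$$
\int\vartheta\,d\mathsf m\le t_0n\ell+\pi^2n\!\int\rho=\frac{\pi nw}2 .
$$
The claim follows from (9). ∎

**Lemma 4 (the filters).** *There are $\nu,\delta>0$, depending only on $K$, for which the following holds. Each $M_k=1/U_k$ satisfies the hypothesis of Lemma 1, and $|U_k|\le2$ and $|M_k|\le\tau$ on $\operatorname{Re}s\ge0$. For $g\in\mathbb C^K$, $h_k=g_0+\dots+g_k$, $\operatorname{Re}s>0$ and $|s|\le2$,*
$$
\mathcal H(s):=\operatorname{Re}\sum_{k=0}^{K-1}M_k(s)\bar g_kh_k\ \ge\ c\,e^{Jw}\operatorname{Re}s\,\Bigl(|h_{K-1}|^2+\sum_k|g_k|^2\Bigr). \tag{11}
$$
*In the server-only case, the same holds with $\nu=0$.*

*Proof.* **Step 1: structure.** Put $n=J-1$, and take $\nu<1$ with $(1+\nu)\phi<\pi/2$. For $v\le(1+\nu)w$, the intervals $[a_j,a_je^{v\chi_j}]$, $1\le j\le n$, are disjoint. Their union $I_v$ lies in $[s_0,1]$, and
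$$
\log\Pi_v(s)=\int_{I_v}\frac{db}{s+b}. \tag{12}
$$
The zeros and poles interlace, so $U_k=U_k(\infty)+\sum_jr_j/(s+a_j)$ with $U_k(\infty)>0$ and $r_j\ge0$. The zeros of such a function are real and negative, and its derivative is negative at each of them. This gives the required form of $M_k$.

On $\operatorname{Re}s\ge0$, the partial fractions and (12) give $|U_k|\le U_k(0)\le2$ and $|M_k|\le1/U_k(\infty)\le e^{n\ell}\le\tau$. Formula (12) also gives
$$
M_0(1)\ge\dots\ge M_K(1)\ge\tfrac14e^{w\sum_{j=1}^n\chi_j}\ge\tfrac14e^{Jw-w_\infty-1/\delta}. \tag{13}
$$

**Step 2: estimates on the imaginary axis.** Fix $s=\mathrm i\omega$ with $\omega>0$, and put $\psi_k=-\arg U_k$ and $\varsigma=|U_0/U_K|$. Then $0\le\psi_K\le\psi_k\le\psi_0$. Constants in Steps 2 and 3 do not depend on $\delta$.

Extend $a_j$ to all integers $j$, and set $\chi_j=0$ outside $1\le j\le n$. Put
$$
\pi_j=\int_0^w\frac{dv}{2\cosh(\log(a_j/\omega)+v)}\asymp we^{-|\log(a_j/\omega)|}.
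$$
By Lemma 2, $\sum_j\pi_j\le\phi$. By (12), the phases $\psi_K$ and $\psi_0$ are the sums of these integrals with upper limits $w\chi_j$ and $(1+\nu)w\chi_j$. Each integrand varies by a bounded factor on $[0,2w]$. Hence $\psi_0\le(1+C\nu)\phi$, and we fix $\nu$ small enough that $\cos\psi_0\ge c$.

Let $j_0$ be the least integer with $a_{j_0}\ge\omega$, and put $x=w\min\{\max\{j_0,0\},n\}$. We claim that
$$
\phi-\psi_K\ge ce^{-\delta x},\qquad \psi_0\le C\delta(1+x),\qquad
\log\varsigma\le C\delta-c\int_0^{(x-w)_+}(1-e^{-\delta u})\,du. \tag{14}
$$

For the first bound, $\pi_{j_0+l}\le C\pi_{j_0-l}$ for $l\ge0$. So the indices $j\le j_0$ carry a fixed fraction of $\sum_j\pi_j$. They all satisfy $1-\chi_j\ge e^{-\delta x}$, and thus $\psi_K\le(1-ce^{-\delta x})\sum_j\pi_j$.

For the second, combine $\psi_0\le C\sum_j\chi_j\pi_j$ with $\chi_j\le\delta(x+(j-j_0)_+w)$ and $w^2\sum_{l\ge1}le^{-l\ell}\le1$.

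For the third, (12) gives
$$
\log\varsigma=\int_{I_{(1+\nu)w}\setminus I_w}\Bigl(\frac{s_0}{b+s_0}-\frac{\omega^2}{b^2+\omega^2}\Bigr)\frac{db}b .
$$
The first term contributes at most $\delta w^2\sum_{j\geq1}je^{-(j-1)\ell}\le C\delta$. Each interval with $j<j_0$ contributes at most $-cw\chi_j$ through the second term. Comparing the sum with an integral proves (14).

**Step 3: positivity.** Put $X_k=|M_k|^{1/2}|h_k|$. Since $g_k=h_k-h_{k-1}$, with $h_{-1}=0$,
$$
\mathcal H(\mathrm i\omega)\ge\sum_{k=0}^{K-1}\cos\psi_k\,X_k^2-\sum_{k=1}^{K-1}\Bigl|\frac{U_{k-1}}{U_k}\Bigr|^{1/2}X_{k-1}X_k. \tag{15}
$$

Suppose first that $x\le\delta^{-2/3}$. By (14), all phases are $O(\delta^{1/3})$, and $U_0/U_K$ is within $O(\delta^{1/3})$ of $[0,1]$. Hence $|U_{k-1}/U_k|\le1+O(\delta^{1/3})$. The inequality
$$
\sum_{k=1}^{K-1}X_{k-1}X_k\le\cos\frac\pi{K+1}\sum_{k=0}^{K-1}X_k^2 \tag{16}
$$
makes (15) nonnegative for small $\delta$.

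Suppose next that $x>\delta^{-2/3}$. By (14), $\log\varsigma\le C\delta-c\delta^{1/3}x$. So $\varsigma e^{\delta x}\to0$ uniformly as $\delta\to0$. For $k\ge1$ we have $U_k=(\sigma_k/\sigma_K)U_K(1+O(\varsigma))$ and $\sigma_{k-1}/\sigma_k\le(k-1)/k$. By the definition of $\phi$, the right side of (15) is at least
$$
cX_0^2-C\sqrt\varsigma\,X_0X_1+(\cos\psi_K-\cos\phi-C\varsigma)\sum_{k\ge1}X_k^2 .
$$
Since $\cos\psi_K-\cos\phi\ge ce^{-\delta x}$, this is also nonnegative for small $\delta$. We now fix $\delta$.

In the server-only case all $U_k$ coincide and $\psi_k\le\pi/(K+1)$, so (16) applies directly.

**Step 4: the interior.** The function $\mathcal H$ is bounded and harmonic in the right half-plane. It is nonnegative on the boundary, where $\omega<0$ follows by conjugation. It is therefore nonnegative inside, and Harnack's inequality gives $\mathcal H(s)\ge\mathcal H(1)\operatorname{Re}s/|1+s|^2$. Finally, $2\operatorname{Re}\bar g_kh_k=|h_k|^2-|h_{k-1}|^2+|g_k|^2$. Summation by parts at $s=1$ and (13) prove (11). ∎

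For the lower bounds, take a finite-dimensional complex Hilbert space, a unit vector $v$, and Hermitian operators $0\preceq P_k\preceq qI$. For scalars $y,m$, run $z_0=yv$ and $z_{k+1}=P_kz_k+mv$. Then
$$
v^*z_K=y+Km-\lambda_0y-\lambda_1m
$$
for a pair $(\lambda_0,\lambda_1)\in\mathbb C^2$. Let $W_q$ be the set of all such pairs. Direct sums show that it is convex. We also use the compact lens
$$
\Omega_a=\{0\}\cup\{(a+re^{\mathrm i\psi})^{-1}:r\ge0,\ |\psi|\le\theta\}.
$$

**Lemma 5 (realizable responses).** *There are real constants $a>0$ and $\bar k$, depending only on $K$, such that $(\lambda,\bar k\lambda)\in W_q$ for every $\lambda\in a/\kappa+\Omega_a$. With the server-only angle, every such $\lambda$ is the first coordinate of a point of $W_q$.*

*Proof.* **Step 1: tangent directions at $q=1$.** Take $\xi_0,\dots,\xi_{K-1}\in\mathbb C$ and $\xi_{-1}=\xi_K=0$. In $\mathbb C^2$, let $v=(1,0)$ and let $P_k$ project onto the orthogonal complement of $(\sqrt r\,\xi_k,1)$. Write $u_k=y+km$. By induction, the second coordinate of $z_{k+1}$ is $-\sqrt r\,\bar\xi_ku_k+O(r^{3/2})$, and the first coordinate changes at step $k$ by
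$$
m-r\xi_k(\bar\xi_ku_k-\bar\xi_{k-1}u_{k-1})+O(r^2).
$$
So $W_1$ contains a point $r\,\mathsf t(\xi)+O(r^2)$, where
$$
\mathsf t(\xi)=\sum_{k=0}^{K-1}\bar\xi_k(\xi_k-\xi_{k+1})\,(1,k).
$$
Let $\mathcal C$ be the convex cone generated by these vectors. By convexity, $\operatorname{dist}(r\mathsf t,W_1)=O(r^2)$ for each fixed $\mathsf t\in\mathcal C$.

**Step 2: the extreme direction.** Let $(\sqrt k\,\rho_k)_{k=1}^{K-1}$ be the positive unit eigenvector of $A_K$, and put $\rho_0=\rho_K=0$. Then
$$
2k\rho_k\cos\phi=(k-1)\rho_{k-1}+k\rho_{k+1},\qquad \sum_kk\rho_k\rho_{k+1}=\cos\phi .
$$
The first identity implies $2\rho_k\cos\phi\le\rho_{k-1}+\rho_{k+1}$. Hence $A=\sum\rho_k^2$ and $B=\sum\rho_k\rho_{k+1}$ satisfy $A\cos\phi\le B$. For $\xi_k=\rho_ke^{-\mathrm ik\phi}$,
$$
\mathsf t(\xi)+\Bigl(\frac B{\cos\phi}-A\Bigr)(1,0)=(1-e^{-\mathrm i\phi}\cos\phi)\Bigl(\frac B{\cos\phi},1\Bigr).
$$
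We have $(1,0)\in\mathcal C$ and $1-e^{-\mathrm i\phi}\cos\phi=e^{\mathrm i\theta}\sin\phi$. By conjugation, $e^{\pm\mathrm i\theta}\mathsf e\in\mathcal C$, where $\mathsf e=(1,\bar k)$ and $\bar k=\cos\phi/B\in[1,K-2]$.

**Step 3: an interior direction.** Choosing $\xi$ with one or two nonzero entries shows that $\mathcal C$ contains $(1,0)$, $(1,K-1)$, and $(1\pm\mathrm i)(1,k)+(1,k+1)$ for $k=0,1$. These six vectors span $\mathbb C^2$ over $\mathbb R$, and $\mathsf e$ is a strictly positive combination of them. So $\mathsf e$ is interior to $\mathcal C$. Apply Step 1 to the vertices of a small simplex around $\mathsf e$. It follows that $W_1$ contains the ball of radius $cr$ about $r\mathsf e$ for all small $r$.

**Step 4: absorbing the errors.** Each $\lambda'\in\Omega_a$ can be written as $re^{\pm\mathrm i\theta}+r'$ with $0\le r,r'\le|\lambda'|\le1/a$ and $r'\ge a|\lambda'|^2\geq ar^2$. Replacing $P_k$ by $qP_k$ shows that every point of $W_1$ is within $C_0/\kappa$ of $W_q$, for a constant $C_0$.

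Any point within $2C_0/\kappa$ of $(\lambda'+a/\kappa)\mathsf e$ is the midpoint of a point $2re^{\pm\mathrm i\theta}\mathsf e+O(r^2)$ of $W_1$ and a point
$$
2(r'+a/\kappa)\mathsf e+O(r^2+1/\kappa).
$$
By Step 3, the latter is also in $W_1$ if $a$ is large and $\kappa\ge a^2$. So this whole ball lies in $W_1$. If its center were outside $W_q$, a separating hyperplane would give a point of the ball at distance more than $C_0/\kappa$ from $W_q$. This is impossible.

For the server-only claim, discard the second coordinate throughout. In Step 2 take $\rho_k=\sin((k+1)\phi)$ for $0\le k\le K$, which gives $B=A\cos\phi$. ∎

**Lemma 6 (two clients suffice).** *Given $n$ points of $W_q$, let $\Lambda_0,\Lambda_1$ be the diagonal matrices of their coordinates. There is a finite-dimensional real Euclidean space $E\supset V=\mathbb C^n$ with the following property. For every $\mathcal R>0$, two clients on $E$ satisfy Assumption 1, have $x_*=x_\infty=0$, and give*
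$$
T(y,m)=y+Km-\Lambda_0y-\Lambda_1m\qquad(y,m\in V,\ \|y\|+K\|m\|\le\mathcal R).
$$

*Proof.* Take the direct sum $E_0$ of the $n$ realizations, with operators $P_k$. Let $V$ be the complex span of their unit vectors, and put $E=E_0\oplus\mathbb R$. The last coordinate will record the local step. Define $h_0=0$ and $h_{k+1}=qh_k/2+b$, with $b$ so large that consecutive values differ by at least $3\mathcal R$.

For $x\in E_0$ with $\|x\|\le\mathcal R$, and for $0\le k<K$, put $u=(P_kx/q,h_k/2)$ and $g=(x,h_k)-u$. Any two such pairs satisfy
$$
\tfrac12\langle g,u\rangle+\tfrac12\langle g',u'\rangle-\langle g,u'\rangle\ge0. \tag{17}
$$
Indeed, for $k=k'$ the left side is $\frac12\langle x-x',(P_k/q)(I-P_k/q)(x-x')\rangle$. For $k\ne k'$ it is at least $(h_k-h_{k'})^2/8-\mathcal R^2$.

Let $\varphi(z)=\sup\{\langle g,z\rangle-\frac12\langle g,u\rangle\}$ over all these pairs. It is convex and Lipschitz, and (17) gives $g\in\partial\varphi(u)$. Thus $\operatorname{prox}_\varphi(x,h_k)=u$. The Moreau envelope $\Psi$ of $\varphi$ is convex and $1$-smooth, with bounded gradient. Define
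$$
f_1(z)=\tfrac\mu2\|z\|^2+(L-\mu)\Psi(z)-L\langle(0,b),z\rangle .
$$
Its gradient step is $q\operatorname{prox}_\varphi+(0,b)$, which maps $(x,h_k)$ to $(P_kx,h_{k+1})$. For the stated broadcasts, the $E_0$-component of the local path stays in the ball of radius $\mathcal R$.

Let $f_2$ be $f_1$ composed with the reflection that fixes $V$ and negates $V^\perp$. For $y,m\in V$, the two paths are mirror images. So $T(y,m)$ is the projection of $T_1(y,m)$ onto $V$, which is the stated formula. Finally, $T(0,0)=0$ and $\nabla f_1(0)+\nabla f_2(0)=0$. ∎

### C. Proof of Theorem 1

Translate so that $x_0=0$. Put $o_t=y_t+\sigma_Km_t-\bar z_t/Q$, so that $o=-\epsilon y+\sigma_Km-(\bar z-y)/Q$. Substituting (5) into Algorithm 1 gives $\mathcal D(Z)x=-\mathcal N_0(1)Zo$, and hence
$$
y+\sigma_km=-H_k(D)\,o\qquad(0\le k\le K). \tag{18}
$$

**Local errors.** In every round, define the local paths for all clients, whether sampled or not. Let $z^\infty_{i,k}$ be the path for the broadcast $(x_\infty,0)$, and put $d_{i,k}=q^{-k}(z_{i,k}-z^\infty_{i,k})$. The function $\tilde f_i=(f_i-\frac\mu2\|\cdot\|^2)/(L-\mu)$ is convex and $1$-smooth, and $I-\nabla f_i/L=q(I-\nabla\tilde f_i)$. Therefore
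$$
d_{i,k+1}=d_{i,k}-g_{i,k}+q^{-k-1}m,\qquad
g_{i,k}=q^{-k}\bigl[\nabla\tilde f_i(z_{i,k}^\infty+q^kd_{i,k})-\nabla\tilde f_i(z_{i,k}^\infty)\bigr].
$$
For fixed $(i,k)$, the sequences $d_{i,k}$ and $g_{i,k}$, indexed by the round, satisfy the hypothesis of Lemma 1.

Put $h_{i,k}=\sum_{l\le k}g_{i,l}$, $F=\frac1N\sum_ih_{i,K-1}$ and $e_k=y+\sigma_km-x_\infty$. Then $d_{i,k}-g_{i,k}=e_k-h_{i,k}$. Let $\xi_t=(\bar z_t-T(y_t,m_t))/Q$ be the sampling noise, and put $\tilde F=F-\xi$. Then $o=\tilde F-\epsilon x_\infty$, and (18) becomes
$$
e_k=-H_k(D)\tilde F+b_k. \tag{19}
$$
Here $b_k$ has generating function $(\epsilon H_k-1)x_\infty/(1-\zeta)$. Its singularity at $\zeta=1$ is removable, because $\epsilon H_k(s_0)=1$. On the Parseval circle, $|\epsilon H_k|\le16$ by (6), and the mean of $|1-\zeta|^{-2}$ is at most $\tau$. Hence $\|b_k\|_t^2\le C\tau\varrho^t\|x_\infty\|^2$.

**Energy inequality.** Since $\Gamma\le C\kappa/\tau$, the condition $\tau\ge C\tau_*$ makes $\Gamma$ smaller than the coefficient $ce^{Jw}$ in (11). Lemmas 1 and 4, together with (6), give for each client
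$$
\sum_{k<K}\langle g_{i,k},M_k(D)e_k\rangle_t\ge\Gamma\langle h_{i,K-1},Dh_{i,K-1}\rangle_t+\frac\Gamma{2\tau}\sum_{k<K}\|g_{i,k}\|_t^2 .
$$
Insert (19), noting that $M_kH_k=\Gamma(s^{-1}-s)$ for every $k$. Young's inequality absorbs the terms containing $b_k$ into the last sum. The form $\langle u,Du\rangle_t$ is nonnegative and therefore convex, so averaging over the clients gives
$$
\langle F,DF\rangle_t+\langle F,(D^{-1}-D)\tilde F\rangle_t\le\mathcal E:=C\tau^4\Gamma^{-2}\varrho^t\|x_\infty\|^2 .
$$
The filter $D^{-1}-D$ uses only past values, so $\mathbb E\langle\xi,(D^{-1}-D)\tilde F\rangle_t=0$. Also $\langle F,DF\rangle_t\ge\langle\tilde F,D\tilde F\rangle_t-4\|\tilde F\|_t\|\xi\|_t$. With $v=D^{-1}\tilde F$, we obtain
$$
\mathbb E\langle\tilde F,v\rangle_t\le\mathcal E+4\,\mathbb E\|\tilde F\|_t\|\xi\|_t .
$$
Since $\|v-\tilde F\|_t^2=\|\varrho Zv\|_t^2\le\varrho\|v\|_t^2$, we have $2\langle\tilde F,v\rangle_t\ge\|\tilde F\|_t^2+\|v\|_t^2/\tau$. Therefore
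$$
\mathbb E\|v\|_t^2\le2\tau\mathcal E+16\tau\,\mathbb E\|\xi\|_t^2 .
$$
By (19) and (6), $\|e_k\|_t\le\|b_k\|_t+6\Gamma\|v\|_t$. Thus
$$
\mathbb E\|e_k\|_t^2\le C\tau^5\varrho^t\|x_\infty\|^2+C\kappa^2\sup_j\mathbb E\|\xi_j\|^2 .
$$
The cases $k=0$ and $k=1$ control both $y-x_\infty$ and $m$. Under full participation, $\xi=0$.

**Sampling.** Compare each client's path with the path generated by $f$ from the same broadcast. The gradient step of $f_i$ is nonexpansive. So Assumption 2, applied along the latter path, bounds the local inconsistency $\frac1N\sum_i\|T_i-T\|^2$ by $K^2G^2/L^2$. Hence $\mathbb E\|\xi_j\|^2\le CG^2/(L^2S)$, which completes the proof. ∎

### D. Proof of Theorem 2

Suppose that (1) holds, and fix $\lambda\in a/\kappa+\Omega_a$. Apply Lemmas 5 and 6 with $V=\mathbb C$ and $\mathcal R=(K+1)\sqrt B$. Translate the clients so that $x_0=0$ and $x_*=1$. By (1) and induction, all broadcasts stay in the region where
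$$
\bar z_t-y_t=Km_t-\lambda e_t,\qquad e_t=y_t+\bar km_t-1 .
$$
For server-only methods $m_t=0$, so only the first coordinate in Lemma 5 is needed.

Define the real polynomials
$$
\mathcal A=(1-\zeta)\Bigl(1-\sum_j(\gamma_j+\eta_gK\alpha_j)\zeta^j\Bigr),\qquad
\mathcal B=\eta_g\zeta\Bigl(1+(1-\zeta)\sum_j(\beta_j+\bar k\alpha_j)\zeta^{j-1}\Bigr).
$$
We have $\eta_g\ne0$, since otherwise the method never moves. The function $\Phi=-\mathcal A/\mathcal B$ has degree at most $J+1$, with $\Phi(0)=\infty$ and $\Phi(1)=0$. Taking generating functions in Algorithm 1 gives
$$
(1-\zeta)\,(\Phi(\zeta)-\lambda)\sum_{t\ge0}e_t\zeta^t=-\Phi(\zeta).
$$
By (1), the series is analytic in the disc $|\zeta|<r:=1+1/(2\tau)$. As $\lambda\ne0$, it follows that $\Phi\ne\lambda$ in this disc. So $\Phi$ omits all of $a/\kappa+\Omega_a$ there.

The Möbius map
$$
\mathsf M(\lambda)=1-\frac1{a(\lambda-a/\kappa)} \tag{20}
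$$
sends the complement of this lens in the Riemann sphere onto the sector $|\arg z|<\pi/2+\phi$. Write $R=\mathsf M\circ\Phi$ in the variable $s=(r-\zeta)/(r+\zeta)$. Then $R$ satisfies the hypothesis of Lemma 3 with $n=J+1$, and
$$
R(1)=1,\qquad R\Bigl(\frac1{1+4\tau}\Bigr)=1+\frac\kappa{a^2}.
$$
Either $1+4\tau>e^{J\ell}=\tau_*$, or Lemma 3 gives $\kappa/a^2\le(1+4\tau)e^{(J+1)w}$. In both cases $1+4\tau\ge c\tau_*$, because $w\le w_\infty$. Since $\tau_*>\sqrt\kappa$ is large, $\tau\ge c\tau_*$. Theorem 1 supplies the matching upper bound. ∎

### E. Proof of Corollary 1

For $\ell\ge1$, the terms with $j\ne0$ in (3) sum to $O(e^{-\ell})$, so $w=w_\infty-O(e^{-\ell})$. In part 1, (4) gives $\ell\ge\log\log\kappa-w_\infty$. Hence $Jw=Jw_\infty-O(1)$, as required.

Part 2 follows from (4), continuity and $0<w/\ell<2\phi/\pi$.

For part 3, evaluate (7) at $u=0$. As $\ell\to0$,
$$
\phi-\frac{\pi w}{2\ell}=(2\sin2\phi+o(1))\,e^{-\pi^2/\ell}.
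$$
The left side is positive and continuous in $\ell$, and tends to $\phi$ as $\ell\to\infty$. It is therefore comparable to $e^{-\pi^2/\ell}$ for all $\ell>0$. Since $\log\tau_*=\log\kappa/(1+w/\ell)$, we obtain
$$
\log\frac{\tau_*}{\kappa^p}\asymp e^{-\pi^2/\ell}\log\kappa,\qquad
\frac J{\log\kappa}=\frac p\ell+O(1).
$$
The first quantity is bounded exactly when $\pi^2/\ell-\log\log\kappa$ is bounded below. The second identity converts this into the stated condition on $J$. ∎

### F. Proof of Theorem 3

**A hard spectrum.** With $\mathsf M$ from (20), the function $Y=(\mathsf M^p-1)/(\mathsf M^p+1)$ is analytic outside $a/\kappa+\Omega_a$. It has modulus less than $1$ and vanishes at infinity. Moreover $Y(0)\ge e^{-C/\kappa^p}$. By the maximum principle, every polynomial $P$ of degree at most $t$ satisfies
$$
Y(0)^t|P(0)|\le\max_{a/\kappa+\Omega_a}|P| .
$$
By finite-dimensional duality and Carathéodory's theorem, there are finitely many points $\lambda_l$ of the lens, and coefficients with $\sum_l|c_l|\le1$, such that $Y(0)^tP(0)=\sum_lc_lP(\lambda_l)$ for all these $P$. Put $\Lambda=\operatorname{diag}(\lambda_l)$, and let $z$ be a unit vector with $|z_l|^2$ proportional to $|c_l|$. The Cauchy–Schwarz inequality gives
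$$
\|P(\Lambda)z\|\ge e^{-Ct/\kappa^p}|P(0)|. \tag{21}
$$

**The resisting oracle.** Take $E$ from Lemma 6 for the points $(\lambda_l,\bar k\lambda_l)$. Let $d=\dim E+2t+1$, and translate so that $x_0=0$. For an isometry $O:E\to\mathbb R^d$, consider the clients
$$
x\mapsto f_i(O^\top x-z)+\tfrac\mu2\|(I-OO^\top)x\|^2 .
$$
Their minimizer and fixed point both equal $Oz$. Let $\mathcal K_j\subset V$ be the real span of $\Lambda z,\dots,\Lambda^jz$, with $\mathcal K_0=\{0\}$.

We construct $O$ as the rule runs. Before round $j$, it has been fixed on $\mathcal K_j$. When $(y_j,m_j)$ is broadcast, we require $O(\mathcal K_j^\perp)$ to be orthogonal to both vectors. Then $y'=O^\top y_j$ and $m'=O^\top m_j$ are determined and lie in $\mathcal K_j$. The $E$-component of the reply is
$$
y'+Km'-\Lambda(y'+\bar km'-z)\in\mathcal K_{j+1}.
$$
Its remaining component is a fixed linear combination of $y_j-Oy'$ and $m_j-Om'$. We can therefore answer after extending $O$ to $\mathcal K_{j+1}$.

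Treat $x^{\rm out}$ as one last query, and then extend $O$ to all of $E$. The dimension $d$ leaves room for all these orthogonality requirements. The transcript does not depend on $\mathcal R$, so we may choose $\mathcal R$ afterwards, large enough that Lemma 6 validates every reply.

Since $O^\top x^{\rm out}\in\mathcal K_t$, we have $z-O^\top x^{\rm out}=P(\Lambda)z$ for a polynomial of degree at most $t$ with $P(0)=1$. By (21),
$$
\|x^{\rm out}-x_*\|\ge\|P(\Lambda)z\|\ge e^{-Ct/\kappa^p}\|x_0-x_*\| . \qquad ∎
$$
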